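# Near-Minimax Multivariate Spectral Estimation Using Hankel Thresholding with No Extra States

Claude

*Autonomous unpublished manuscript*

***Abstract*—A state space model with $n$ states describes the spectrum of a $d$-channel time series using about $d(n+d)$ parameters. Its likelihood is not concave, and finite-sample guarantees for tractable estimators typically depend on the conditioning or memory of the system, or give up the order $n$. We propose an estimator that thresholds the singular values of a Hankel operator, using matrix weights learned from multitaper estimates. Suppose that $N$ values of a zero-mean stationary Gaussian series follow a model with $n\le N$ states, that its moving average and autoregressive coefficients at lag $k$ have norm at most $\kappa e^{-k/T}$ with $\kappa$ known, and that $N\ge C_0\,dT\log^{27}(\kappa N)$. With probability at least $1-1/N$, the estimate is a stable, invertible model with at most $n$ states, and its Whittle divergence from the truth is at most $C\,d(n+d)(\log N)^9/N$. Both constants are absolute. The estimator is not given $n$, and it runs in polynomial time in a real-arithmetic model with standard matrix decompositions. The rate is minimax up to the logarithmic factor whenever $\kappa\ge2$ and $T\ge2\max(1,n/d)$.**

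***Index Terms*—Hankel operator; minimax rate; multitaper spectral estimates; state space model; Whittle likelihood.**

## I. Introduction

The spectral density function (SDF) of a multichannel time series records how power, coherence and delay vary with frequency. Nonparametric estimates of it converge slowly, so one looks for parsimonious models that can be fitted quickly and at a parametric rate.

Tang, Craigmile and Zhu [1] pursue this goal for one channel. They assume that the log SDF is sparse in a basis and fit it by a lasso-penalized multitaper Whittle likelihood. Under a compatibility condition and a conjectured noise bound they obtain a nearly parametric rate, and they leave the multivariate problem open.

Their autoregressive examples point to a kind of sparsity that needs no fixed basis. The log SDF of a scalar ARMA$(n,n)$ process is a constant plus at most $2n$ terms $\pm\log|1-ce^{i2\pi f}|^2$. For several channels, the corresponding measure of sparsity is the number $n$ of states in a state space model [2]. We ask whether a tractable estimator can attain the parametric rate $d(n+d)/N$, and return a model as sparse as the truth, without any analogue of a compatibility condition.

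Earlier work meets parts of this goal. Maximum likelihood is efficient for a fixed system as $N\to\infty$ [2], but the likelihood has local maxima even for one channel [3]. Canonical correlation subspace methods are tractable and also asymptotically efficient [4]. Finite-sample guarantees for recovering an $n$-state model depend on the smallest Hankel singular value or on observability and controllability condition numbers [5], [6]. Bounds for Hankel matrix estimation grow with the number of lags retained [7], and recent bounds for vector ARMA fitting degrade near the stability boundary [8].

The closest result is due to Lee [9]. For systems with observed inputs, Lee combines low-rank Hankel approximations over dyadic time scales and obtains a nearly optimal rate with logarithmic dependence on the memory. The estimate attaining this rate is an impulse response that need not have order $n$. Ostrovskii [10] obtains a nearly minimax rate for scalar signals satisfying an unknown linear recurrence, again with an estimate that need not belong to the model.

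We answer the question affirmatively, up to logarithmic factors, for Gaussian series whose memory is at most $N/d$ divided by a power of a logarithm. The memory and the dynamic range enter only through this sample size condition. They do not appear in the error bound, and nothing is assumed about small Hankel singular values or nearly cancelling poles and zeros. To our knowledge, no earlier tractable estimator attains this rate uniformly in $n$ and $d$ without adding states.

The main difficulty is to remove surplus states from an accurate pilot estimate. This can be done optimally in the Hankel norm [11], [12], but the loss of interest is a squared $L_2$ norm. We construct data-dependent matrix weights for which Hankel-norm reduction removes all surplus states and costs only the parametric rate in $L_2$.

Several ingredients are known: frequency-weighted Hankel approximation [13], the link between such weights and $L_p$ approximation [14], reduction of a spectrum through its phase function [15], [16], and the multiscale idea of [9]. Our main new ingredients are the weights and the proof that they work (Proposition 4).

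Section II gives the model and Section III introduces Hankel thresholding. Section IV describes the prewhitened multitaper estimates, from which Section V builds the estimator. Section VI treats computation and tuning, Section VII states the upper and lower bounds, and Section VIII discusses limitations. The proofs are in the Appendices.

## II. State space models for SDFs

Write $z=e^{i2\pi f}$, and identify functions of $f\in[-1/2,1/2]$ with functions on the unit circle. For a frequency $u$, $|u|$ is its distance to the nearest integer. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $^*$ is the conjugate transpose. For a matrix function $\Phi$, let
$$\|\Phi\|_\infty=\sup_f\|\Phi(f)\|,\qquad \|\Phi\|_2^2=\int\|\Phi(f)\|_F^2\,df .$$

A $d\times d$ function is *real* if its Fourier coefficients are real. We call it *analytic* if it is rational with no pole in the closed unit disc, and *outer* if it and its inverse are analytic. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

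We observe $X_1,\dots,X_N$ from the process
$$X_t=\sum_{k\ge0}\Psi_ke_{t-k},$$
where the $e_t$ are independent standard Gaussian vectors in $\mathbb R^d$ and $W(z)=\sum_k\Psi_k^Tz^k$ is real and outer. The SDF is
$$S(f)=\sum_h \mathrm{cov}(X_{t+h},X_t)\,z^{-h}=W^*W .$$
The *order* of $W$ is the smallest dimension of $\xi_t$ in a representation
$$\xi_{t+1}=\mathbf A\xi_t+\mathbf Be_t,\qquad X_t=\mathbf C\xi_t+\mathbf De_t .$$
Filtering by a real analytic $F=\sum_kF_kz^k$ produces the process $\sum_kF_k^TX_{t-k}$, whose SDF is $F^*SF$.

Fix $\kappa,T\ge1$, and put $\ell=\log N$ and $L=\log(\kappa N)$, where $N\ge3$.

**Assumption (A1)** The order of $W$ is at most $n$, where $n\le N$. The $k$th Taylor coefficients of $W$ and $W^{-1}$ have norm at most $\kappa e^{-k/T}$ for all $k\ge0$.

**Assumption (A2)** For a sufficiently large absolute constant $C_0$,
$$N\ge C_0\,d\,T\,L^{27}.$$

Our loss is the *Whittle divergence*
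$$\mathcal D(S,\widehat S)=\int\big\{\mathrm{tr}(\widehat S^{-1}S)-\log\det(\widehat S^{-1}S)-d\big\}\,df. \tag{1}$$
It is the population excess of the Whittle criterion, and twice the Kullback–Leibler rate between the two Gaussian processes. It is unchanged when both processes are filtered by the same outer function.

## III. Hankel thresholding

Let $H_+$ be the space of $\mathbb C^d$-valued $L_2$ functions that contain only nonnegative powers of $z$. Let $H_-$ be its orthogonal complement, and let $P_\pm$ be the two projections. The *Hankel operator* of a bounded matrix function $\Phi$ is $\mathcal H_\Phi x=P_-(\Phi x)$, for $x\in H_+$. Put $\deg\Phi=\operatorname{rank}\mathcal H_\Phi$. We use four standard facts.

**(F1)** [2], [17]. The order of an analytic $W$ equals $\deg W^*$. Inversion and dilation of the argument do not increase the order, provided the result is analytic. Both $\deg(\Phi+\Phi')$ and $\deg(\Phi\Phi')$ are at most $\deg\Phi+\deg\Phi'$. Analytic functions have degree zero, so multiplication on either side by an outer function preserves the degree.

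**(F2)** [11], [12]. Let $\Phi$ be real, rational and bounded on the circle, and suppose that $k$ singular values of $\mathcal H_\Phi$ exceed $\lambda$. There is a real rational function, given by explicit state space formulas and denoted here by $\mathrm{HT}(\Phi,\lambda)$, such that
$$\deg \mathrm{HT}(\Phi,\lambda)\le k,\qquad\|\Phi-\mathrm{HT}(\Phi,\lambda)\|_\infty\le\lambda .$$
We call this operation *Hankel thresholding*.

**(F3)** [18]. A real rational function that is bounded and positive definite on the circle can be written as $O^*O$ and as $\check O\check O^*$, with $O$ and $\check O$ real and outer. For a trigonometric polynomial, the factors are polynomials of the same polynomial degree. A real rational $\Xi$ with $\|\Xi-I\|_\infty<1$ has a unique *canonical factorization*
$$\Xi=U^*A^{-1},\qquad U,A\text{ real and outer},\quad U(0)=I. \tag{2}$$

**(F4)** [17, ch. 2]. Let $\Phi$ be rational and bounded on the circle, with $\deg\Phi=n'$. The orthogonal complement of the kernel of $\mathcal H_\Phi$, and its range, are respectively
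$$\mathcal K_+=H_+\ominus\Theta_+H_+,\qquad \mathcal K_-=H_-\ominus\Theta_-^*H_- .$$
Up to a constant unitary matrix, each $\Theta_\pm$ is a product of $n'$ factors
$$I+\Big(\frac{z-c_j}{1-\bar c_jz}-1\Big)u_ju_j^*,\qquad |u_j|=1 .$$
The $c_j$ are the poles of $\Phi$ in the disc, with multiplicity. They can be taken in any order, with unit vectors that depend on the order.

For a real outer $V$, write $V^*V=\check V\check V^*$ as in (F3). The *phase function* $\Omega=V\check V^{-*}$ is unitary on the circle. Since $\Omega^*=\check V^{-1}V^*$, (F1) gives
$$\deg(\Omega^*\Xi)=\deg(V^*\Xi)=\deg(V^*\Xi V) \tag{3}$$
for every bounded $\Xi$.

Hankel thresholding does not preserve Hermitian symmetry. The following lemma, proved in Appendix A, converts its output into a spectral factor. Let $r=1-e^{-6L}$.

**Lemma 1.** *Let $\Xi$ be real and rational, with $\|\Xi-I\|_\infty\le\delta\le c/L$ and factorization (2).*

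1. *If $V$ is real and outer with phase function $\Omega$, then $UV$ has order $\deg(\Omega^*\Xi)$.*
2. *We have $\|A(0)-I\|\le CL\delta$, and $\|U(\zeta)-I\|\le CL\delta$ for $|\zeta|\le r$.*
3. *Let $\Xi_\circ$ be real, rational and Hermitian, with $\|\Xi_\circ-I\|_\infty\le1/2$ and canonical factors $U_\circ,A_\circ$. Then $A_\circ(0)$ is symmetric, $\Xi_\circ=U_\circ^*A_\circ(0)^{-1}U_\circ$, and*
$$\|U-U_\circ\|_2+\|A(0)-A_\circ(0)\|_F\le C\|\Xi-\Xi_\circ\|_2 .$$

## IV. Prewhitened multitaper spectral estimation

Cut the series into five consecutive parts of length $N_0=\lfloor N/5\rfloor$. We call the first, third and fifth parts *records* 1, 2 and 3. Appendix B shows that their joint law is within $N^{-3}$ in total variation of the product of their laws. In Propositions 1–4 we assume (A1) and (A2) and treat the records as independent.

Set
$$\varepsilon=c_0L^{-6},\quad p=\lceil100TL\rceil,\quad m=\lceil p/\varepsilon\rceil,\quad T_0=2m/\varepsilon,$$
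$$q=\lceil20T_0L\rceil,\qquad K=\lfloor (N_0-q)/(3q)\rfloor .$$
The absolute constants $C_1,C_2,C_3$ below are chosen sufficiently large. Then $c_0$ is chosen sufficiently small, and $C_0$ is chosen last. By (A2),
$$K\ge dL/\varepsilon^2,\qquad N/20\le Kq\le N. \tag{4}$$

### A. Prewhitening

Let $\widehat\Sigma$ be the average outer product of the windows $(X_{t+1}^T,\dots,X_{t+m}^T)^T$ contained in record 1. Put $\mathbf z(f)=(zI,\dots,z^mI)^T$. The inverse of Capon's spectral estimate [19] has the factorization
$$m^{-1}\mathbf z^*\widehat\Sigma^{-1}\mathbf z=DD^*,$$
where $D$ is an outer polynomial.

To reduce its order, let $\rho=e^{\varepsilon/m}$ and let $\Omega_1$ be the phase function of $D(\rho z)^{-1}$. Let $U_1$ be the factor $U$ in (2) of $\Omega_1\mathrm{HT}(\Omega_1^*,C_1\varepsilon)$. Define
$$V(z)=U_1(z/\rho)D(z)^{-1},\qquad S_V=V^{-*}SV^{-1}.$$

**Proposition 1.** *With probability at least $1-N^{-2}$, $V$ is real and outer, has order at most $n$, and satisfies*
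$$\|S_V-I\|_\infty\le CL\varepsilon .$$
*On the same event, $\|V^{\pm1}(z)\|\le Ce^L$ and $\|(WV^{-1})^{\pm1}(z)\|\le2$ for $|z|\le e^{1/T_0}$.*

The proof is in Appendix B. From now on we condition on a record 1 for which these conclusions hold, and $\Omega$ denotes the phase function of $V$. By (F1) and (3),
$$\deg S_V\le2n,\qquad\deg(\Omega^*S_V)\le n. \tag{5}$$

### B. Multitaper estimates

For $i=2,3$, filter record $i$ by $V^{-1}$ truncated after lag $q$. Take $K$ disjoint blocks of length $3q$ from the output $\{Y_t\}$. Let $J_k(f)$ be the sum of $Y_tz^{-t}$ over block $k$, and let $J_k^\circ(f)$ be the sum over its middle third. Define
$$M_i(f)=\frac1{Kq}\sum_{k=1}^KJ_k(f)J_k^\circ(f)^* .$$
This is a segment-averaging multitaper estimate [20] in which each taper is paired with a wider one. As in the complete periodogram of [21], the pairing removes the edge bias.

We compare the error of $M_i$ with matrix white noise,
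$$Z(f)=N^{-1/2}\sum_{|t|\le2q}Z_tz^t,$$
where all entries of the $d\times d$ matrices $Z_t$ are independent standard complex Gaussian variables. Let $\nu=\lceil3\ell\rceil$.

**Proposition 2.** *For $i=2,3$, $\|\mathbb EM_i-S_V\|_\infty\le N^{-2}$. For each fixed seminorm $\mathcal N$, with probability at least $1-N^{-3}$,*
$$\mathcal N(M_i-\mathbb EM_i)\le C\{\mathbb E\,\mathcal N(Z)^\nu\}^{1/\nu}.$$

This result, proved in Appendix C, takes the place of the working assumption of independence across frequencies used in [1].

## V. Estimation with no extra states

### A. A multiscale pilot

Let $\mathcal P_s$ multiply the coefficient of $z^j$ by $e^{-|j|/s}$. This is convolution with a Poisson kernel, so it increases neither $\|\cdot\|_2$ nor $\|\cdot\|_\infty$. It multiplies a Hankel matrix on both sides by diagonal matrices, so it does not increase the degree.

Let $s$ range over $1,2,4,\dots,s_*$, where $N\le s_*<2N$. Define
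$$\lambda_s=C_2\sqrt{\min(s,q)(d+\ell)/N},\qquad F_s=P_-\mathrm{HT}(\mathcal P_sM_2,\lambda_s),$$
$$F=\mathcal P_N\Big\{F_1+\sum_{s\ge2}(F_s-\mathcal P_sF_s)\Big\},\qquad R=\int M_2\,df+F+F^* .$$
This adapts the construction of [9] so that the pilot is rational, with few poles.

**Proposition 3.** *With probability at least $1-N^{-2}$, $\deg R\le Cn\ell$, the poles of $R$ in the disc have modulus at most $e^{-1/N}$, and*
$$\|R-S_V\|_\infty\le CL^2\varepsilon,\qquad\|R-S_V\|_2^2\le C\,d(n+d)\ell^3/N .$$

The proof is in Appendix D. We now also condition on a record 2 for which these conclusions hold.

### B. Learning the weights

Apply (F4) to $\Phi=\Omega^*R$. Its degree satisfies $n'\le Cn\ell$, and its poles in the disc satisfy $|c_j|\le e^{-1/N}$. The projections onto $\mathcal K_\pm$ have kernels
$$k_+(f,f')=\frac{I-\Theta_+(f)\Theta_+(f')^*}{1-z\bar z'},\qquad k_-(f,f')=\frac{I-\Theta_-(f)^*\Theta_-(f')}{z\bar z'-1}.$$

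The operator $\mathcal H_\Phi$ acts only between $\mathcal K_+$ and $\mathcal K_-$, so only the error of the pilot between these spaces matters. This error splits into a residual that record 3 reveals and a noise term that it does not.

To describe the residual, let $\mathbf H_\pm$ be the spaces of matrix functions with columns in $H_\pm$. Let $\Pi$ be the orthogonal projection onto $\mathbf H_-\ominus\Theta_-^*\mathbf H_-\Theta_+^*$, and put
$$E=\Pi\{\Omega^*(R-M_3)\}.$$
To bound the noise, put
$$\Lambda(f)=1+\sum_{j=1}^{n'}\frac1{|z-c_j|},\qquad\tau(f)=C_3\min\Big\{\varepsilon,\sqrt{\ell^3\Lambda(f)/N}\Big\}.$$
The two parts are combined in
$$v_+=(E^*E)^{1/2}+\tau I,\qquad v_-=(EE^*)^{1/2}+\tau I .$$

Each part needs its own form. Replacing $(E^*E)^{1/2}$ by $\|E\|I$ could lose a factor $d$ in squared error. The scalar weight $\tau$ is affordable because it contains no factor $\sqrt d$, although the operator norm of the noise does.

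With $\omega(u)=1/(|u|+N^{-3})$, define
$$w_\pm^0(f')=\Big(\int\omega\Big)\int\frac{k_\pm(f,f')^*v_\pm(f)k_\pm(f,f')}{\omega(f-f')}\,df. \tag{6}$$
Choose real trigonometric polynomials $w_\pm$ with
$$w_\pm^0+I/(2N)\preceq w_\pm\preceq w_\pm^0+I/N .$$
Factor them as $w_+=O_+^*O_+$ and $w_-=O_-O_-^*$, with $O_\pm$ outer. The weighted thresholding step is
$$\Xi=\Omega\,O_-\,\mathrm{HT}\big(O_-^{-1}\Phi\,O_+^{-1},\,1\big)\,O_+ . \tag{7}$$

**Proposition 4.** *With probability at least $1-N^{-2}$,*
$$\deg(\Omega^*\Xi)\le n,\qquad\|\Xi-I\|_\infty\le CL^5\varepsilon,\qquad\|\Xi-S_V\|_2^2\le C\,d(n+d)\ell^9/N .$$

The proof is in Appendix E.

**Definition 1.** *Let $U$ and $A$ be the canonical factors of the function $\Xi$ in (7), and put $B=2\{A(0)+A(0)^T\}^{-1}$. The **Hankel thresholding estimator** is*
$$\widehat W(z)=B^{1/2}U(rz)V(rz),\qquad\widehat S=\widehat W^*\widehat W .$$
*If a step is undefined, or if a pole $c_j$ has modulus above $e^{-1/N}$, set $\widehat W=I$.*

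## VI. Computation and tuning

We count real arithmetic operations and evaluations of elementary functions, and we assign polynomial cost to Schur and singular value decompositions. Rational functions are stored as state space realizations. Hankel thresholding and the factorizations in (F3) and (F4) reduce to these decompositions and to linear equations [12], [18].

Only the weights require numerical integration. Since $|c_j|\le e^{-1/N}$, the integrand in (6) has Lipschitz constant at most $N^C$ on the events used in the proofs. Riemann sums and Fejér means of a fixed polynomial size therefore produce admissible $w_\pm$. Every realization has dimension at most $N^C$, so the total cost is polynomial in $N$, with an exponent that does not depend on $n$ or $d$.

All thresholds are explicit, in the spirit of the universal threshold of [1], and none involves $n$. The memory $T$ need not be known either. Assumption (A1) weakens as $T$ increases, so one can use the largest $T$ allowed by (A2). An upper bound $\kappa$ is needed, but only through its logarithm.

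## VII. Theory

**Theorem 1.** *Under (A1) and (A2), the following hold with probability at least $1-1/N$.*

1. *The function $\widehat W$ is real and outer, and has order at most $n$.*
2. *At every frequency, $\tfrac12S\preceq\widehat S\preceq2S$.*
3. *For an absolute constant $C$,*
$$\mathcal D(S,\widehat S)\le C\,\frac{d(n+d)(\log N)^9}{N}. \tag{8}$$

**Theorem 2.** *Suppose that $n\le N$, $\kappa\ge2$, $T\ge2\max(1,n/d)$, and (A2) holds. For every estimator $\widetilde S$, of any order and computational cost, there is a process satisfying (A1) for which*
$$\mathbb P\Big\{\mathcal D(S,\widetilde S)\ge c\,\frac{d(n+d)}N\Big\}\ge\frac13 .$$

Both theorems are proved in Appendix F. We add three comments.

First, over the classes in Theorem 2, requiring both a tractable algorithm and at most $n$ states costs no more than a logarithmic factor. The fitted order can be smaller than $n$, since states that are too weak to detect may be dropped. We do not claim to recover the system matrices.

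Second, $\mathcal D(S,\widehat S)/2$ is the excess expected logarithmic loss of the fitted steady-state Kalman predictor on an independent realization. Theorem 1 therefore gives a nearly optimal predictor with at most $n$ states.

Third, parts 2 and 3 of Theorem 1 bound $\|S^{-1/2}\widehat SS^{-1/2}-I\|_2^2$ by a constant multiple of the right side of (8). The same bound follows for the integrated squared decibel error, the continuous version of the criterion in [1], simultaneously for every nonzero linear combination of the channels.

## VIII. Discussion

We have shown that, under (A1) and (A2), sparsity measured by the number of states gives a nearly parametric rate for a multivariate SDF, with no compatibility or conditioning factor in the error bound. The fitted model is at least as sparse as the truth.

The result is theoretical. The logarithmic exponents have not been optimized, and (A2) is far too demanding for ordinary sample sizes. We report no simulations, and we have not analyzed rounding error or bit complexity.

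The proof also assumes a Gaussian process and an exactly rational SDF. Non-Gaussian innovations would require replacements for Propositions 1 and 2. Under misspecification, the weights would have to absorb an approximation error that record 3 does not reveal. We leave both extensions open.

## Appendix A
## Proof of Lemma 1

Since $(UV)^*=V^*\Xi A$ and $A$ is outer, part 1 follows from (F1) and (3).

For part 2, (2) gives $P_+(\Xi A)=I$. Hence
$$A-I=-P_+\{(\Xi-I)A\},\qquad U^*-I=P_-\{(\Xi-I)A\}.$$
Let $\gamma=6L$. By the Hilbert-space-valued form of M. Riesz's theorem, $P_\pm$ have norm at most $C\gamma$ on $L_\gamma(\mathbb C^d)$. For a unit vector $a$, the first identity and $C\gamma\delta\le1/2$ give $\|Aa\|_{L_\gamma}\le2$. Thus $(A-I)a$ and $(U^*-I)a$ have $L_\gamma$ norm at most $C\gamma\delta$. The Poisson integral of a function at $\zeta$ is at most $\{2/(1-|\zeta|)\}^{1/\gamma}$ times its $L_\gamma$ norm. This factor is bounded for $|\zeta|\le r$, which proves part 2.

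For part 3, write $\Xi_\circ=G^*G$ with $G$ real and outer. Uniqueness in (2) gives
$$U_\circ=G(0)^{-1}G,\qquad A_\circ=G^{-1}G(0)^{-*}. \tag{9}$$
The symmetry of $A_\circ(0)$ and the formula for $\Xi_\circ$ follow. The maximum principle gives $\|A_\circ\|_\infty\le2$.

Next,
$$P_+\{\Xi(A-A_\circ)\}=P_+\{(\Xi_\circ-\Xi)A_\circ\}.$$
The map $x\mapsto P_+(\Xi x)$ is within $1/2$ of the identity on $H_+$, so $\|A-A_\circ\|_2\le4\|\Xi-\Xi_\circ\|_2$. This also bounds $\|A(0)-A_\circ(0)\|_F$. Finally, use
$$U^*-U_\circ^*=\Xi(A-A_\circ)+(\Xi-\Xi_\circ)A_\circ .\qquad\blacksquare$$

## Appendix B
## Proof of Proposition 1

For positive definite matrices, $Q=(1\pm\eta)Q'$ means $(1-\eta)Q'\preceq Q\preceq(1+\eta)Q'$. Here and below we use Bernstein's inequality to replace the supremum of a trigonometric polynomial of degree $k$, at the cost of a factor two, by its maximum over $Ck$ equally spaced points.

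*Step 1: truncation.* On $|z|\le e^{1/(2T)}$, (A1) bounds $W^{\pm1}$ by $e^L$. On the same disc, these functions are within $e^{-49L}$ of their Taylor polynomials of degree $p-1$.

Let $X'$ be the moving average defined by the Taylor polynomial of $W$. Its SDF is $(1\pm N^{-40})S$, and the covariance matrices of the two samples obey the same relation. Their dimension is at most $N^2$, so the two laws are within $N^{-30}$ in total variation. The three records of $X'$ are independent. This proves the assertion at the start of Section IV.

*Step 2: bias.* Let $\Sigma$ be the covariance of $(X_1^T,\dots,X_m^T)^T$, so that $\Sigma\succeq e^{-2L}I$. We claim that
$$m^{-1}\mathbf z^*\Sigma^{-1}\mathbf z=(1\pm2\varepsilon)S^{-1}. \tag{10}$$

For a complex vector $y$, $y^*\Sigma^{-1}y$ is the least energy of a complex innovation sequence that produces the window $y$. Fix $f$ and $a\in\mathbb C^d$. Consider the sequence equal to $z^tW^{-*}a$ for $-p<t\le m$ and zero elsewhere. It has energy $(m+p)a^*S^{-1}a$, and it produces $\mathbf za$ up to an error of norm at most $e^{-40L}|a|$. This gives the upper bound in (10).

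For the lower bound, filter the window by the Taylor polynomial of $W^{-1}$, keeping the outputs at times $p,\dots,m$. If $Q$ is this linear map, then $Q\Sigma Q^T=(1\pm N^{-40})I$. Hence $\Sigma^{-1}\succeq Q^TQ/(1+N^{-40})$. Also,
$$|Q\mathbf za|^2=(1\pm N^{-40})(m-p+1)\,a^*S^{-1}a .$$
This proves (10).

*Step 3: sampling error.* We show that $\widehat\Sigma=(1\pm2\varepsilon)\Sigma$ with probability at least $1-N^{-2}$. By Step 1 we may work with $X'$. Each of its windows is a fixed linear function of $m'=m+p-1$ consecutive innovations. It is enough to show that the average outer product of these innovation windows is within $\varepsilon$ of $I$.

Suppose that $N'$ innovations are involved. Pad them with zeros and include the incomplete windows at both ends. The sum of outer products then equals $N'$ times a block Toeplitz matrix, whose symbol is the periodogram of the innovations. This matrix is unchanged when the symbol is smoothed by a de la Vallée Poussin kernel of degree $2m'$.

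Evaluate the smoothed symbol at a fixed frequency, as a quadratic form in a fixed unit vector. The result is a Gaussian quadratic form with mean one. Its matrix has operator norm and squared Frobenius norm at most $Cm/N$. Apply the Hanson–Wright inequality [22], with a union bound over $Cm$ frequencies and a net of $9^{2d}$ unit vectors. With probability at least $1-N^{-3}$, the Toeplitz matrix is within $C\sqrt{m(d+\ell)/N}$ of $I$.

The incomplete windows form two submatrices of convolution operators, whose symbols are the Fourier transforms of the first and last $m'$ innovations. With probability at least $1-N^{-3}$, both symbols have squared supremum norm at most $Cm(d+\ell)$. Removing these windows and correcting the normalization therefore costs $Cm(d+\ell)/N$. By (A2), the total error is at most $\varepsilon$.

*Step 4: the order.* Put $G=WD$. By Steps 2 and 3, the singular values of $G$ on the circle are within $C\varepsilon$ of one. Also $\|D\|\le Ce^L$ on $|z|\le e^{1/m}$. On that disc, $G$ is therefore within $N^{-10}$ of a polynomial of degree at most $2m$. Bernstein's inequality gives
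$$\|G(\rho'z)-G(z)\|\le C\varepsilon,\qquad |z|=1,\quad1\le\rho'\le\rho .$$
Thus $G$ and $D$ are invertible on $|z|\le\rho$, and $V_1(z)=D(\rho z)^{-1}$ is outer.

Let $\Xi_1=G(\rho z)^*G(\rho z)$. Then $\|\Xi_1-I\|_\infty\le C\varepsilon$, and
$$V_1^*\Xi_1V_1=W(\rho z)^*W(\rho z)$$
has degree at most $n$. By (3), $\Omega_1^*$ is within $C\varepsilon$ of a function of degree at most $n$. Consequently $\mathrm{HT}(\Omega_1^*,C_1\varepsilon)$ has degree at most $n$.

By Lemma 1, $U_1V_1$ has order at most $n$, and so does $V(z)=(U_1V_1)(z/\rho)$. The lemma also gives $\|U_1(z/\rho)-I\|\le CL\varepsilon$ for $|z|\le\rho^{1/2}=e^{1/T_0}$. The remaining assertions follow from $WV^{-1}=G(z)U_1(z/\rho)^{-1}$, the maximum principle and the bounds on $W^{\pm1}$. $\blacksquare$

## Appendix C
## Proof of Proposition 2

Proposition 1 and Cauchy's estimates show that truncating $V^{-1}$ after lag $q$ changes the SDF of the filtered process by at most $N^{-10}$. They also show that the Fourier coefficients of $S_V$ beyond lag $q$ have total norm at most $N^{-10}$.

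In $\mathbb EM_i$, the autocovariance of $Y$ at lag $h$ has weight one for $|h|\le q$, weight in $[0,1]$ for $q<|h|<2q$, and weight zero otherwise. The bias bound follows. Moreover, the vector $y$ of all filtered observations has covariance at most $2I$.

Write $M_i=\mathcal B(y,y)$, where the bilinear map $\mathcal B$ computes the $J_k$ from its first argument and the $J_k^\circ$ from its second. Let $y'$ be an independent copy of $y$, and put $y_\pm=(y\pm y')/\sqrt2$. Then $(y_+,y_-)$ has the law of $(y,y')$, and
$$\mathcal B(y,y)-\mathcal B(y',y')=\mathcal B(y_+,y_-)+\mathcal B(y_-,y_+).$$
Jensen's inequality gives
$$\mathbb E\,\mathcal N(M_i-\mathbb EM_i)^\nu\le2^\nu\,\mathbb E\,\mathcal N(\mathcal B(y,y'))^\nu. \tag{11}$$

Condition on $y'$. With the $J_k^\circ$ computed from $y'$, put
$$\alpha=(Kq)^{-1/2}\sup_f\big\|[J_1^\circ(f),\dots,J_K^\circ(f)]\big\| .$$
The function $\mathcal B(y,y')$ is now centered Gaussian. Since the blocks are disjoint, Bessel's inequality gives, for every matrix trigonometric polynomial $Q$ of degree at most $2q$,
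$$\operatorname{var}\Big\{\operatorname{Re}\int\mathrm{tr}(Q^*\mathcal B(y,y'))\Big\}\le\frac{2}{(Kq)^2}\sum_k\int|QJ_k^\circ|^2\le\frac{2\alpha^2}{Kq}\|Q\|_2^2 .$$
The corresponding variance for $Z$ is $\|Q\|_2^2/(2N)$. By (4), the covariance of $\mathcal B(y,y')$, viewed as a real Gaussian vector, is at most that of $C\alpha Z$. Increasing a centered Gaussian covariance cannot decrease the mean of a convex function. Hence
$$\mathbb E\,\mathcal N(\mathcal B(y,y'))^\nu\le C^\nu\,\mathbb E\alpha^\nu\;\mathbb E\,\mathcal N(Z)^\nu. \tag{12}$$

The same comparison lets us bound $\mathbb E\alpha^\nu$ with $y'$ replaced by white noise of variance two. At each frequency, the real and imaginary parts of $[J_1^\circ,\dots,J_K^\circ]$ then each have independent Gaussian entries of variance at most $2q$. Removing a unimodular factor from each column leaves a trigonometric polynomial of degree less than $q$. The standard norm bound for Gaussian matrices, applied on $Cq$ frequencies, gives
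$$(\mathbb E\alpha^\nu)^{1/\nu}\le C(\sqrt d+\sqrt K+\sqrt\nu)/\sqrt K\le C .$$
Combine this with (11) and (12), and apply Markov's inequality. $\blacksquare$

## Appendix D
## Proof of Proposition 3

At each frequency, $\mathcal P_sZ$ has independent Gaussian entries of variance at most $C\min(s,q)/N$. Apply the Gaussian matrix bound on $Cq$ frequencies and use Proposition 2. With probability at least $1-N^{-2}$,
$$\|\mathcal P_s(M_2-S_V)\|_\infty\le\lambda_s\quad\text{for all }s=1,2,4,\dots,s_*. \tag{13}$$
Note that $\lambda_s\le C\varepsilon$ by (4), and that $\lambda_s^2/s\le Cd\ell/N$.

Work on the event (13). By (5), at most $2n$ Hankel singular values of $\mathcal P_sM_2$ exceed $\lambda_s$. Hence $\deg F_s\le2n$ and $\deg R\le Cn\ell$. The operator $\mathcal P_N$ multiplies the poles in the disc by $e^{-1/N}$, which proves the assertion about the poles.

Put $\Delta_s=F_s-\mathcal P_sP_-S_V=\sum_{j\ge1}\Delta_{s,j}z^{-j}$. Its Hankel operator has rank at most $4n$ and norm at most $2\lambda_s$. The coefficient $\Delta_{s,j}$ appears $j$ times in the Hankel matrix, so
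$$\sum_{j\ge1}j\|\Delta_{s,j}\|_F^2\le16n\lambda_s^2. \tag{14}$$
Since $\mathcal P_s^2=\mathcal P_{s/2}$, telescoping gives
$$F-\mathcal P_N\mathcal P_{s_*}P_-S_V=\mathcal P_N\Big\{\Delta_1+\sum_{s\ge2}(\Delta_s-\mathcal P_s\Delta_s)\Big\}. \tag{15}$$

By (14) and $(1-e^{-j/s})^2\le j/s$, each term in braces has squared $L_2$ norm at most $Cnd\ell/N$. There are at most $C\ell$ terms. Thus (15) has squared $L_2$ norm at most $Cnd\ell^3/N$.

By (F2) and (13), $\Delta_s$ is the image under $P_-$ of a function bounded by $2\lambda_s$. The convolution kernel of $\mathcal P_NP_-$ is bounded by $C/(|u|+1/N)$, and so has $L_1$ norm at most $C\ell$. Thus (15) has supremum norm at most $C\ell^2\varepsilon$.

By (13), the constant coefficient $\int(M_2-S_V)\,df$ has operator norm at most $\lambda_1$. Its squared Frobenius norm is therefore at most $Cd^2\ell/N$.

It remains to bound $S_V-\mathcal P_N\mathcal P_{s_*}S_V$. Its supremum norm is at most $2\|S_V-I\|_\infty\le CL\varepsilon$. The operator $\mathcal H_{S_V}$ has rank at most $2n$ and norm at most one, so the argument used for (14) and (15) bounds its squared $L_2$ norm by $Cn/N$. Since $S_V$ is Hermitian, adding these errors proves the proposition. $\blacksquare$

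## Appendix E
## Proof of Proposition 4

For a matrix or scalar weight $w$, write $\|x\|_w^2=\int x^*wx\,df$, and let $\langle x,y\rangle=\int y^*x\,df$. If $n'=0$, then $\Xi=R$ and the result follows from Propositions 1 and 3. Assume that $n'\ge1$.

**Lemma 2.** *For $k=k_+$ and for $k=k_-$,*
$$\|k(f,f')\|\le C\omega(f-f'), \tag{16}$$
$$\int\|k(f,f')\|_F^2\,df'\le2\Lambda(f), \tag{17}$$
$$\int\|k(f,f')\|_F^2\,\Lambda(f')^{-1/2}\,df'\le C\ell^2\Lambda(f)^{1/2}. \tag{18}$$

*Proof.* We treat $k_+$. For $k_-$, take the factors in (F4) from the other side.

The function $\Theta_+$ is unitary on the circle, and its derivative has norm at most $C\Lambda\le CN^3$. This gives (16).

Each factor in (F4) contributes one function to an orthonormal basis of $\mathcal K_+$. The squared length of this function at $f$ is
$$\frac{1-|c_j|^2}{|z-c_j|^2}\le\frac2{|z-c_j|}.$$
The left side of (17) equals $\mathrm{tr}\,k(f,f)$, which is the sum of these squared lengths. This proves (17).

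For (18), fix $f$. Group the poles according to the dyadic number $\delta$ with $\delta\le|z-c_j|<2\delta$. There are at most $C\ell$ nonempty groups. Let $n_\delta$ be their sizes.

Order the factors group by group, and let $\Theta_\delta$ be the product within one group. Telescoping gives $k=\sum_\delta k_\delta$, where $k_\delta$ equals
$$\{I-\Theta_\delta(f)\Theta_\delta(f')^*\}/(1-z\bar z')$$
up to unitary factors on both sides. As in (17),
$$\int\|k_\delta(f,f')\|_F^2\,df'\le2n_\delta/\delta .$$
The matrix $\Theta_\delta(f)-\Theta_\delta(f')$ has norm at most two. Its rank is at most $n_\delta$, because each factor changes by a matrix of rank one. Therefore
$$\|k_\delta(f,f')\|_F^2\le\frac{4n_\delta}{|z-z'|^2}.$$
We also have $\Lambda(f')\ge n_\delta/(2\delta+|z-z'|)$.

Use the integral bound on $k_\delta$ where $|z-z'|\le\delta$, and the pointwise bound elsewhere. This gives
$$\int\|k_\delta(f,f')\|_F^2\Lambda(f')^{-1/2}df'\le C\sqrt{n_\delta/\delta}\le C\Lambda(f)^{1/2}.$$
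The Cauchy–Schwarz inequality over the groups proves (18). $\square$

*Step 1: the noise.* We show that, with probability at least $1-2N^{-3}$,
$$|\langle\Omega^*(M_3-S_V)x,y\rangle|\le\|x\|_\tau\|y\|_\tau\quad\text{for all }x\in\mathcal K_+,\ y\in\mathcal K_- . \tag{19}$$
The argument for (13), without smoothing, gives
$$\|M_3-\mathbb EM_3\|_\infty\le C\varepsilon \tag{20}$$
with probability at least $1-N^{-3}$.

Put $g_0=\varepsilon\sqrt{N/\ell^3}\ge1$ and $g=\min(\Lambda^{1/2},g_0)$, so that $\tau=C_3\sqrt{\ell^3/N}\,g$. Let $\mathcal F=\{f:\Lambda(f)^{1/2}\le g_0\}$.

Let the columns of the $d\times n'$ function $a_\pm$ be an orthonormal basis of $\mathcal K_\pm$. Then $k_\pm(f,f')=a_\pm(f)a_\pm(f')^*$. Define
$$b_\pm=a_\pm\Big(\int g\,a_\pm^*a_\pm\Big)^{-1/2},\qquad\text{so that}\quad\int g\,b_\pm^*b_\pm=I .$$
The matrix Cauchy–Schwarz inequality gives $(\int g\,a_\pm^*a_\pm)^{-1}\preceq\int g^{-1}a_\pm^*a_\pm$. Since $g^{-1}\le\Lambda^{-1/2}+g_0^{-1}$, (17) and (18) imply
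$$\|b_\pm(f)\|_F^2\le\int\frac{\|k_\pm(f,f')\|_F^2}{g(f')}\,df'\le C\ell^2g(f),\qquad f\in\mathcal F. \tag{21}$$

The matrix $\int_{\mathcal F}b_-^*\Omega^*Zb_+$ is a Gaussian series. The coefficient of the $(i,j)$ entry of $Z_t$ is
$$Q_{tij}=N^{-1/2}\int_{\mathcal F}z^t\,b_-^*\Omega^*\mathbf e_i\mathbf e_j^Tb_+\,df,$$
where the $\mathbf e_i$ are coordinate vectors. Bessel's inequality in $t$, followed by (21), gives
$$\sum_{t,i,j} Q_{tij}Q_{tij}^*\preceq\frac1N\int_{\mathcal F}\|b_+\|_F^2\,b_-^*b_-\preceq\frac{C\ell^2}NI .$$
The same bound holds for $\sum Q_{tij}^*Q_{tij}$.

By [23], if both variance matrices of an $n'\times n'$ series with independent standard real Gaussian coefficients are at most $\sigma^2I$, its norm exceeds $u$ with probability at most $2n'e^{-u^2/(2\sigma^2)}$. Apply this to the real and imaginary parts of the $Z_t$. The $L_\nu$ norm of our series is then at most $C\sqrt{\ell^3/N}$.

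The functions $b_\pm$ and $\Omega$ and the set $\mathcal F$ are determined by records 1 and 2. Proposition 2 therefore gives, with probability at least $1-N^{-3}$,
$$\Big\|\int_{\mathcal F}b_-^*\Omega^*(M_3-\mathbb EM_3)b_+\Big\|\le C\sqrt{\ell^3/N}.$$
Thus the centered noise on $\mathcal F$ contributes at most $C\sqrt{\ell^3/N}\,\|x\|_g\|y\|_g$ to the left side of (19). Its contribution outside $\mathcal F$ obeys the same bound by (20), because $g=g_0$ there. So does the bias, because $g\ge1$. This proves (19) for large $C_3$.

*Step 2: the residual.* If $x\in\mathcal K_+$ and $y\in\mathcal K_-$, then
$$x\in H_+,\qquad y\in H_-,\qquad\Theta_+^*x\in H_-,\qquad\Theta_-y\in H_+ .$$
Hence $\langle Qx,y\rangle=0$ whenever $Q\in\mathbf H_+$ or $Q\in\Theta_-^*\mathbf H_-\Theta_+^*$. These two spaces span the kernel of $\Pi$, so
$$\langle\Omega^*(R-M_3)x,y\rangle=\langle Ex,y\rangle. \tag{22}$$

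Each factor of $\Theta_\pm$ adds $d$ to the codimension of $\Theta_-^*\mathbf H_-\Theta_+^*$ in $\mathbf H_-$. Thus $\Pi$ has rank $2dn'$, and
$$\{\mathbb E\|\Pi(\Omega^*Z)\|_2^\nu\}^{1/\nu}\le C\sqrt{(dn'+\ell)/N}.$$
By Propositions 2 and 3, with probability at least $1-N^{-3}$,
$$\|E\|_2^2\le C\,d(n+d)\ell^3/N .$$

For the supremum norm, write $\Pi Q=P_-Q-\Theta_-^*P_-(\Theta_-Q\Theta_+)\Theta_+^*$, that is,
$$\Pi Q(f)=\int\frac{Q(f')-\Theta_-(f)^*\Theta_-(f')\,Q(f')\,\Theta_+(f')\Theta_+(f)^*}{z\bar z'-1}\,df' .$$
The integrand has norm at most $(\|k_-\|+\|k_+\|)\|Q(f')\|$. Since $\int\omega\le C\ell$, (16) gives $\|\Pi Q\|_\infty\le C\ell\|Q\|_\infty$. Proposition 3 and (20) then give $\|E\|_\infty\le CL^3\varepsilon$.

Finally, $\int\Lambda\le1+Cn'\ell\le C(1+n\ell^2)$, so $\|\tau I\|_2^2\le Cd(n+1)\ell^5/N$. We conclude that
$$\|v_\pm\|_\infty\le CL^3\varepsilon,\qquad\|v_\pm\|_2^2\le C\,d(n+d)\ell^5/N. \tag{23}$$

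*Step 3: the weights.* Let $\pi_\pm$ be the projections onto $\mathcal K_\pm$. By the Cauchy–Schwarz inequality,
$$|v_\pm(f)^{1/2}\pi_\pm x(f)|^2\le\Big(\int\omega\Big)\int\frac{|v_\pm(f)^{1/2}k_\pm(f,f')x(f')|^2}{\omega(f-f')}\,df' .$$
Integrating over $f$ and using (6), we obtain
$$\|\pi_\pm x\|_{v_\pm}\le\|x\|_{w_\pm}. \tag{24}$$
By (16), the norm of $w_\pm^0$ is pointwise at most $C\ell$ times the convolution of $\omega$ with the norm of $v_\pm$. This holds for both the operator norm and the Frobenius norm. Young's inequality and (23) give
$$\|w_\pm\|_\infty\le CL^5\varepsilon,\qquad\|w_\pm\|_2^2\le C\,d(n+d)\ell^9/N. \tag{25}$$

*Step 4: counting singular values.* For $x\in H_+$ and $y\in H_-$, (F4) gives
$$\langle\Phi x,y\rangle=\langle\Phi\pi_+x,\pi_-y\rangle .$$
By (5), the form $\langle\Omega^*S_V\pi_+x,\pi_-y\rangle$ has rank at most $n$. By (22), the difference of the two forms is
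$$\langle E\pi_+x,\pi_-y\rangle+\langle\Omega^*(M_3-S_V)\pi_+x,\pi_-y\rangle. \tag{26}$$
For vectors $u$ and $u'$, the singular value decomposition gives
$$|u'^*Eu|^2\le\{u^*(E^*E)^{1/2}u\}\{u'^*(EE^*)^{1/2}u'\}.$$
Combine this with (19), the Cauchy–Schwarz inequality and (24). The modulus of (26) is at most
$$\|\pi_+x\|_{v_+}\|\pi_-y\|_{v_-}\le\|x\|_{w_+}\|y\|_{w_-}.$$

The maps $x\mapsto O_+x$ and $y\mapsto O_-^*y$ are bijections of $H_+$ and $H_-$, and they turn the weighted norms into ordinary norms. The Hankel operator of $O_-^{-1}\Phi O_+^{-1}$ is therefore within one of an operator of rank at most $n$. At most $n$ of its singular values exceed one. By (F1), (F2) and (7), $\deg(\Omega^*\Xi)\le n$.

*Step 5: the error.* By (7), $R-\Xi=\Omega O_-\Delta O_+$ for some $\Delta$ with $\|\Delta\|_\infty\le1$. Hölder's inequality for Schatten norms gives, at each frequency,
$$\|R-\Xi\|^2\le\|w_-\|\,\|w_+\|,\qquad\|R-\Xi\|_F^2\le\|w_-\|_F\|w_+\|_F .$$
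The two error bounds follow from (25) and Propositions 1 and 3. The total failure probability is at most $3N^{-3}\le N^{-2}$.

All the functions being factored or thresholded are real. Indeed, $\Phi$ is real, so $\Lambda$ is even and the projections $\pi_\pm$ and $\Pi$ commute with the map $x(f)\mapsto\overline{x(-f)}$. $\blacksquare$

## Appendix F
## Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The conclusions of Propositions 1, 3 and 4 hold together with probability at least $1-3N^{-2}-N^{-3}\ge1-1/N$. The term $N^{-3}$ accounts for the dependence between records.

On this event, Lemma 1 applies to $\Xi$ with $\delta=CL^5\varepsilon$, because $L\delta=Cc_0$. By parts 1 and 2 of the lemma, $\widehat W$ is real and outer with order at most $n$, and both $B$ and $U(rz)$ are within $Cc_0$ of $I$.

Proposition 1 and Cauchy's estimate give
$$\|V(rz)V(z)^{-1}-I\|_\infty\le Ce^{2L}T_0(1-r)\le CN^{-3}.$$
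Hence $\widehat S_V=V^{-*}\widehat SV^{-1}$ is uniformly within $CN^{-3}$ of $U(rz)^*BU(rz)$. For small $c_0$, both $\widehat S_V$ and $S_V$ are within $1/10$ of $I$. This proves part 2 of the theorem.

Now apply part 3 of Lemma 1 with $\Xi_\circ=S_V$. Taking $G=WV^{-1}$ in (9), Proposition 1 gives $\|U_\circ\|_\infty\le4$ and $\|U_\circ(rz)-U_\circ(z)\|_\infty\le CN^{-3}$. Dilation by $r$ is a contraction on $\mathbf H_+$, and $d\le N$. Therefore
$$\|U(rz)-U_\circ(z)\|_2+\|B-A_\circ(0)^{-1}\|_F\le C\|\Xi-S_V\|_2+CN^{-2}.$$
Since $S_V=U_\circ^*A_\circ(0)^{-1}U_\circ$, the same bound holds for $\|\widehat S_V-S_V\|_2$.

For two positive definite matrices within $1/10$ of $I$, the integrand in (1) is at most a constant times their squared Frobenius distance. Thus
$$\mathcal D(S,\widehat S)=\mathcal D(S_V,\widehat S_V)\le C\|\widehat S_V-S_V\|_2^2 ,$$
and Proposition 4 gives (8). $\blacksquare$

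*Proof of Theorem 2.* Let $k=\max(1,\lfloor n/d\rfloor)$, and consider
$$W=I+\Delta,\qquad\Delta=\sum_{j=0}^k\Delta_jz^j,$$
with $\Delta_0$ symmetric. If $n<d$, allow only the first $n$ columns of $\Delta_1$ to be nonzero. These functions have order at most $n$, and they have $b\ge d(n+d)/2$ free entries. Set each free entry equal to $\pm\alpha$, where $\alpha=c_1/\sqrt N$ and $c_1$ is a small absolute constant.

For independent random signs, Hoeffding's inequality and a net over frequencies and unit vectors give
$$\mathbb E\|\Delta\|_\infty\le C\alpha\sqrt{k(d+\ell)}\le1/8,$$
where we used (A2). So the set $\mathcal S$ of sign patterns with $\|\Delta\|_\infty\le1/4$ has at least $2^{b-1}$ elements. For each of them, $\|\Delta(z)\|\le1/2$ on $|z|\le2^{1/k}$. Cauchy's estimate bounds the $j$th coefficients of $W^{\pm1}$ by $2\cdot2^{-j/k}$, so (A1) holds.

Take two patterns in $\mathcal S$, with SDFs $S$ and $S'$, and put $Q=\Delta-\Delta'$. Then
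$$S-S'=Q+Q^*+\Delta^*Q+Q^*\Delta' .$$
Since $Q(0)$ is symmetric, $\|S-S'\|_2\ge(\sqrt2-1/2)\|Q\|_2$.

The sum $\mathcal D(S,\widetilde S)+\mathcal D(S',\widetilde S)$ is smallest at $\widetilde S=(S+S')/2$. Strong concavity of $\log\det$ on $\{0\prec S\preceq2I\}$ therefore gives
$$\mathcal D(S,\widetilde S)+\mathcal D(S',\widetilde S)\ge c\|S-S'\|_2^2\ge c\,\alpha^2h, \tag{27}$$
where $h$ is the Hamming distance between the patterns.

The covariance $\Sigma_S$ of the full sample has eigenvalues in $[9/16,25/16]$. The Kullback–Leibler divergence of its law from that of white noise is thus at most
$$C\|\Sigma_S-I\|_F^2\le CN\|S-I\|_2^2\le Cc_1^2b .$$

Draw the pattern uniformly from $\mathcal S$. By (27), an estimate with loss below a small constant times $\alpha^2b$ determines the pattern to within Hamming distance $b/4$. A ball of this radius has at most $2^be^{-b/8}$ points. For $b\ge40$, Fano's inequality bounds the probability of such a small loss by
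$$\frac{Cc_1^2b+\log2}{b/8-\log2}\le\frac12 .$$

If $b<40$, then $d(n+d)\le80$. In that case compare $W=I$ with $W=(1+\alpha)I$. For small $c_1$ their laws are within $1/3$ in total variation, while the first inequality in (27) shows that the two losses sum to at least $c/N$. The two-point testing bound completes the proof. $\blacksquare$
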